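# Gaining Together: Stability in Large Eigenvector Centrality Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents who form undirected links, by mutual consent and at a small cost, to raise their eigenvector centrality, normalized to Euclidean length one. A new link can hurt one of its endpoints, so link formation could in principle stall. Istrate and Bonchiş conjectured that only complete graphs are stable in this game. We prove their conjecture for every sufficiently large number $n$ of agents:

- All but finitely many connected non-complete graphs have a missing edge whose addition strictly raises the centrality of both endpoints.
- For large $n$, the complete graph is the only asymptotically pairwise stable network. For small link costs, improving moves lead to it from every network.
- For large $n$, it remains the only connected asymptotically pairwise stable network when some agents use increasing or componentwise centralities instead.

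The threshold on $n$ is not explicit. Some threshold is needed, and the conjecture fails under $\ell_1$ normalization.

## 1 Introduction

In the centrality games of Istrate and Bonchiş (2020), which extend the connection model of Jackson and Wolinsky (1996), each agent maximizes a centrality score minus a small cost per link. If the score is monotone in the agent's own links, stable networks are easy to predict.

Eigenvector centrality is not monotone. A new link can move so much score toward one endpoint that the other loses (Boldi, Furia and Vigna 2023). The strongest general positive result we know is that at least *one* endpoint gains (Boldi, D'Ascenzo, Furia and Vigna 2026). This does not determine the stable networks, because a link needs the consent of both. Istrate and Bonchiş nevertheless conjectured, from simulations, that only complete graphs are stable (their Conjecture 2). We address three questions:

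> 1. Can a connected network be stuck, with every missing link vetoed by an endpoint?
> 2. Which networks are stable, and can improving moves reach them?
> 3. Does the answer survive when agents have different objectives?

**Our main result is that, under Euclidean normalization, only finitely many connected non-complete networks are stuck** (Theorem 1). No assumption is made on degrees, density or spectral gap. Theorem 2 then answers the second question for large $n$, and the third for large connected networks whose other agents are increasing or componentwise.

One edge can change the whole eigenvector when the spectral gap is small, so a perturbation expansion is not enough. We instead derive exact consequences of a veto in terms of a random walk (Section 4). They force a large stuck network to split into cliques of almost equal size (Section 5). We then use the fact that clique sizes are integers to rule out both unequal and equal sizes (Section 6). **Proofs of the lemmas are in the Appendix.**

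## 2 Preliminaries

Graphs $G=(V,E)$ are finite and simple. We write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, $U_v=V\setminus N[v]$ and $\deg_S(v)=|N(v)\cap S|$. For a vector $b$ we put $b(S)=\sum_{k\in S}b_k$.

Let $G$ be connected, with adjacency matrix $A$, spectral radius $\lambda$ and positive unit eigenvector $x$. Degrees are at most $\lambda^2$, cliques have at most $\lambda+1$ vertices, and adjacent entries of $x$ differ by a factor of at most $\lambda$. Put $\pi_k=x_k^2$ and $\mathbb Eu=\sum_k\pi_ku(k)$. Define
$$Lu(k)=\sum_{l\in N(k)}\frac{x_l}{x_k}\bigl(u(k)-u(l)\bigr)=\frac{((\lambda-A)(xu))_k}{x_k},$$
$$\mathcal E(u,u')=\mathbb E[u\,Lu']=\sum_{kl\in E}x_kx_l\,(u(k)-u(l))(u'(k)-u'(l)),$$
where $xu$ is the entrywise product. Write $\mathcal E(u)=\mathcal E(u,u)$.

The operator $-L$ generates a reversible walk with stationary law $\pi$. It is the continuous-time maximal entropy walk (Parry 1964; Burda et al. 2009). Let $H(k,v)$ be its expected time to reach $v$ from $k$. Then
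$$LH(\cdot,v)=1-\mathbf 1_v/\pi_v,\qquad \sum_{k\in N(v)}x_vx_kH(k,v)=1-\pi_v.\tag{1}$$

Let $R(k,l)$ be the effective resistance for the conductances $x_kx_l$. We use the maximum principle and three standard facts (Aldous and Fill 2002): $R$ is a metric, $R(k,l)$ is at most the energy of any unit flow from $k$ to $l$, and $\mathcal E(u)\ge (u(k)-u(l))^2/R(k,l)$.

## 3 Model and Main Results

**Definition 1.** The *eigenvector centrality* $C_{eig}[\cdot,G]$ is the projection of the all-ones vector onto the top eigenspace of $A$, rescaled to Euclidean length one.

For connected $G$ this is $x$. In general it is positive exactly on the *leading* components, those of largest spectral radius. Istrate and Bonchiş do not specify a normalization. The Euclidean one is that of *networkx*, the package used in their experiments.

**Definition 2** (Istrate and Bonchiş 2020). Agent $i$ has utility $C_i[G]-c\deg(i)$, where $C_i$ is its centrality measure. Adding an edge is *improving* if neither endpoint loses utility and one gains. Deleting an edge is improving if some endpoint gains. A network is *asymptotically pairwise stable* (an APSN) if it has no improving move for all sufficiently small $c>0$.

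For fixed $n$ and small $c$, an addition is thus improving exactly when both endpoints strictly gain centrality. A deletion is improving exactly when some endpoint does not lose centrality. The *increasing* and *componentwise* measures of that paper (its Axioms 1 and 2) strictly reward an agent for each new link inside its component. Examples are degree, harmonic, decay and closeness centrality.

**Theorem 1.** *There is $n_0\ge3$ such that every connected non-complete graph $G$ on at least $n_0$ vertices has a missing edge $ij$ with*
$$C_{eig}[i,G+ij]>C_{eig}[i,G]\quad\text{and}\quad C_{eig}[j,G+ij]>C_{eig}[j,G].$$

**Theorem 2.** *The following hold for all sufficiently large $n$.*

*(a) If all agents use $C_{eig}$, then $K_n$ is the only APSN. For small enough $c>0$, some sequence of improving moves leads to $K_n$ from every network.*

*(b) If each agent uses $C_{eig}$, an increasing measure or a componentwise measure, then $K_n$ is the only connected APSN.*

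**Observation 1.** For $n=3$, an edge plus an isolated vertex is an APSN. An endpoint has score $1/\sqrt2$ both before and after linking to the third vertex, and score $1/\sqrt3$ in the empty graph.

Under $\ell_1$ normalization, $K_m$ plus any number of isolated vertices is an APSN for $m\ge3$. A clique member who accepts a pendant neighbor gets score $1/(1+\lambda')<1/m$, where $\lambda'>m-1$ is the new spectral radius. Deleting an edge lowers both endpoints, and joining two isolated vertices leaves them at zero.

## 4 When Is a Link Refused?

Let $G$ be connected. Say that $i$ *refuses* $j$ if $ij$ is a missing edge and $C_{eig}[i,G+ij]\le x_i$. Fix such a pair. Let $y$ be the positive unit eigenvector of $G+ij$, with eigenvalue $\lambda+\delta$. The Rayleigh principle gives $2x_ix_j\le\delta\le1$.

Let $f,g$ solve $(\delta+L)u=0$ outside $\{i,j\}$, with $f(i)=g(j)=1$ and $f(j)=g(i)=0$. Put $\varepsilon=1-f-g$. These are the probabilities that the walk, killed at rate $\delta$, reaches $i$ first, reaches $j$ first, or dies first. Define
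$$\langle u,u'\rangle=\mathbb E[uu']+\mathcal E(u,u')/\delta,$$
$$P=\mathbb Ef,\quad Q=\mathbb Eg,\quad s=\mathbb E\varepsilon,\quad s'=\mathcal E(\varepsilon)/\delta,\quad \gamma=-\langle f,g\rangle,\quad z=\frac{x_iy_j}{x_jy_i}.$$
If $\chi(i)=\chi(j)=0$, then $\langle f,\chi\rangle=\langle g,\chi\rangle=0$, and so $\langle\varepsilon,\chi\rangle=\mathbb E\chi$. Hence
$$\langle f,f\rangle=P+\gamma,\qquad\langle g,g\rangle=Q+\gamma,\qquad s=s'+\mathbb E\varepsilon^2 .\tag{2}$$
Since $f$ lies below the harmonic function with the same boundary values,
$$0<\delta\gamma=x_j\sum_{l\in N(j)}x_lf(l)=x_i\sum_{l\in N(i)}x_lg(l)\le 1/R(i,j).\tag{3}$$

We will estimate four quantities:
$$X=Q/\gamma,\qquad W=PX-s,\qquad Y=QX+s'+s^2,\qquad Z=(z-1)^2\,\mathbb E[g(1-g)].$$
For intuition, $X/\delta$ is a discounted version of $H(j,i)$, $Y/\delta$ of $\mathbb EH(\cdot,i)$, and $W/\delta$ of their difference.

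**Lemma 1.** *If $i$ refuses $j$, then $z>1$, $P>1/2$, and*
$$z^2-1=\frac{P-Q}{Q+\gamma},\qquad \delta\le2x_ix_j(1+z),\qquad \frac{X(P-Q)}{1+X}=(z^2-1)Q\ge s+s'+Z.$$
*Consequently $W\ge Y+Z$ and $X\ge2Y$.*

In particular, at most one endpoint refuses.

**Lemma 2.** *Let $i$ refuse $j$, and let $\chi(i)=0$ and $0\le\chi\le M$.*

*(a) $Y/\delta\ge2\mathbb E\chi-\mathcal E(\chi)-\delta M^2$. In particular, $Y/\delta\ge(1-\pi_i)^2/(\lambda\pi_i+\delta)$.*

*(b) Suppose that $\chi(j)=M=1$, $\ \mathbb E\chi\ge\ell\,\mathcal E(\chi)$ and $X\le\tau:=\delta(1+\delta)\ell$. Then*
$$2\mathbb E\chi-1\le\delta\,\mathbb E\chi\,\frac{2+\tau}{(1+\tau)^2}.$$

**Lemma 3.** *Let $i$ refuse $j$, with $\pi_i+\pi_j\le1/8$. Put $\Lambda=\lambda(\pi_i+\pi_j)$.*

*(a) $W/\delta\ge1/(8\Lambda)$.*

*(b) $H(i,v)+H(j,v)>1/(50\Lambda)$ for every vertex $v$.*

*(c) $\Lambda R(i,j)\ge16-o(1)$ as $\lambda\to\infty$ and $\pi_i+\pi_j\to0$.*

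### 4.1 Leaving a Neighborhood

For a vertex $v$, let $w(k)$ be the probability that the walk from $k$ reaches $v$ before $U_v$. On $N(v)$ we have $w(k)=x_va_k/x_k$, where $a=(\lambda-A_{N(v)})^{-1}\mathbf 1$ and $A_{N(v)}$ is the principal submatrix on $N(v)$. Put
$$\beta_v=\frac{1+\sum_k a_k}{\lambda+1},\qquad\theta_v=\frac1{\beta_v}-1.$$
From $w\le1$ we get $\beta_v\le1$. The equations for $a$ give $(\lambda+1)a_k\le1+\sum_l a_l$, so $a_k\le\beta_v$. The number $\theta_v$ measures how fast the walk leaves $N[v]$.

Let $b=b^v$ equal $1$ at $v$, $a/\beta_v$ on $N(v)$, and $0$ on $U_v$. Then
$$0\le b_k\le\min\Bigl(1,\frac{x_k}{\beta_vx_v}\Bigr),\qquad b(V)=\lambda+1-\theta_v,\qquad (\lambda-A)b=\theta_v\ \text{ on }N[v].\tag{4}$$
Expanding $x^{T}(\lambda-A)b=0$ gives
$$\sum_{m\in U_v}x_m(Ab)_m=\theta_v(\lambda+1)x_v.\tag{5}$$

If $U_v\neq\emptyset$, then $\beta_v<1$, and we put
$$p_v=\mathbb Ew,\qquad q_v=1-p_v,\qquad 1/\rho_v=\mathcal E(w)=(\lambda+1)\pi_v(1-\beta_v).$$
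The function $w'=w-\mathbf 1_v$ has mean $p'_v=p_v-\pi_v$. It satisfies $\mathcal E(w,w')=0$ and
$$\mathcal E(w')=\pi_v\sum_k a_k\le\beta_v\lambda\pi_v\le1/(\theta_v\rho_v).$$
Define $\chi_v=1-w+t_vw'$, where $t_v=\min(1,\theta_vp'_v/q_v)$. This function takes values in $[0,1]$, vanishes at $v$, and equals $1$ on $U_v$. Moreover,
$$q_v\rho_v\,\mathcal E(\chi_v)\le q_v+t_v^2q_v/\theta_v\le q_v+t_vp'_v=\mathbb E\chi_v.\tag{6}$$

**Lemma 4.** *Let $k\in U_j$ minimize $H(k,j)$. Then $k$ is at distance two from $j$, and $H(k,j)\le q_j\rho_j$. If either of $j,k$ refuses the other, then for this pair*
$$\frac X\delta\le(1+\delta)H(k,j),\qquad \frac W\delta\le\rho_j\pi_j\bigl(1+\beta_j(\lambda+1)\bigr)=\frac1{\theta_j}+\frac{1+1/\theta_j}{\lambda+1}.$$

We call $k$ a *nearest non-neighbor* of $j$.

## 5 Universal Refusal Yields a Partition into Cliques

Call a graph *stuck* if it is connected, not complete, and every missing edge is refused by an endpoint. Suppose Theorem 1 is false, and fix a sequence of stuck graphs with $n\to\infty$.

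Asymptotic notation in Sections 5 and 6 refers to this sequence, and we pass to subsequences freely. An estimate proved for every sequence of vertices is uniform, since it applies to the worst vertex. Put
$$\mu=\min_{\text{missing edges}}Y/\delta .$$
We may assume that $\mu\le2$ throughout or that $\mu>2$ throughout.

**Lemma 5.** *(a) $\lambda\to\infty$. For every $v$ and $0<\eta\le1/4$,*
$$x(\{k\in N(v):x_k\le\eta x_v\})\le52\eta\lambda x_v.$$

*(b) $\pi_v=O(1/\lambda)$ for every vertex, $\delta=O(1/\lambda)$ for every missing edge, and $\mu=\Omega(1)$.*

*(c) $\theta_v\le(1+O(1/\lambda))/\mu$ for every $v$. If $U_v\ne\emptyset$, then $q_v\rho_v\ge2\mu(1-O(1/\lambda))$.*

Call $v$ *dominant* if $U_v\neq\emptyset$ and $\mathbb E\chi_v\le1/2+O(1/\lambda)$. Then $t_v<1$, since otherwise $\mathbb E\chi_v=1-\pi_v$. Hence $\mathbb E\chi_v=q_v+\theta_vp_v'^2/q_v$. With $\omega=q_v/p_v\le1+O(1/\lambda)$, this gives
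$$\theta_v\le\tfrac12\omega(1-\omega)+O(\omega/\lambda)\le\tfrac18+o(1).\tag{7}$$

**Lemma 6.** *Suppose $\mu\le2$, and let $v$ be the refusing endpoint of a pair attaining $\mu$. Then $v$ is dominant. For every $\psi:V\to[0,1]$ supported on $N(v)$,*
$$\mu(p_v-q_v)\ge2\mathbb E\psi-\mathcal E(\psi)-O(1/\lambda).$$

A *cluster* is a sequence of cliques $K$ of size $(1+o(1))\lambda$ on which all entries of $x$ equal $(1+o(1))x_K$, for some number $x_K$. A vertex *covers* $K$ if it is adjacent to all but $o(\lambda)$ vertices of $K$.

**Lemma 7.** *For every $\alpha>0$ there is $\alpha'>0$ with the following property. Suppose $b^v$ has mass at least $\alpha\lambda$ outside a fixed number of clusters, possibly none. Then $N(v)$ contains a cluster $K$ that is disjoint from them and has $x_K\ge\alpha'x_v$.*

**Lemma 8.** *If a vertex covers disjoint clusters $K,K'$ with $x_{K'}\le x_K$, then $x_{K'}\le x_K/3$, and some vertex $l$ has $\theta_l\ge3-o(1)$.*

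**Proposition 1.** *(a) $\mu\ge1-o(1)$, and so $\theta_k\le1+o(1)$ for all $k$. If $\mu\le2$, then $\mu\ge1+\omega/2-o(1)$, where $\omega=q_v/p_v$ for the vertex $v$ of Lemma 6.*

*(b) $V$ splits into at least two cliques, called parts, each of size $(1+o(1))\lambda$. For a part $B$ put $\xi_B=x(B)/(\lambda+1)$. Every $k\in B$ has $\Omega(\lambda)$ non-neighbors in each other part, and satisfies*
$$b^k(V\setminus B)=o(\lambda),\qquad x_k\le(1+\theta_k+o(1))\,\xi_B.$$

*Proof.* We first show that $\mu\ge0.34$ for large $n$. Assume $\mu\le2$ and take $v$ from Lemma 6. Then $\beta_v\ge8/9-o(1)$ by (7).

Apply Lemma 7 repeatedly with $\alpha=1/100$. The process stops after boundedly many steps, because $x(N(v))=\lambda x_v$. It yields disjoint clusters $K_1,K_2,\dots\subseteq N(v)$ carrying all but $\lambda/100$ of $b^v$. Order them by decreasing $x_K$. By (4) and Lemma 8,
$$(0.99-o(1))\,\beta_vx_v\le\sum_t x_{K_t}\le\tfrac32x_{K_1}\le(\tfrac32+o(1))\lambda^{-1/2}.$$
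Lemma 2(a) now gives $\mu\ge(0.99\cdot16/27)^2-o(1)>0.34$.

Thus every $\theta_l$ is below $2.95$, and by Lemma 8 no vertex covers two disjoint clusters. By Lemma 7, each vertex $k$ therefore has a cluster $K(k)\subseteq N(k)$ carrying all but $o(\lambda)$ of $b^k$. By (4), $b^k=1-o(1)$ on all but $o(\lambda)$ vertices of $K(k)$, and
$$1-o(1)\le x_k/x_{K(k)}\le1+\theta_k+o(1).\tag{8}$$

For (a), again assume $\mu\le2$. We now have
$$p'_v=x_v\sum_kx_ka_k\ge\pi_v\sum_k a_k^2\ge(1-o(1))\beta_v^2\lambda\pi_v.$$
So $\psi=\beta_vw'$ satisfies $2\mathbb E\psi-\mathcal E(\psi)\ge(1-o(1))\beta_vp'_v$. Lemma 6 and (7) give
$$\mu(1-\omega)\ge\beta_v-o(1)\ge1-\omega/2-o(1).$$
Since $\mu\le2$, the factor $1-\omega$ is bounded away from zero, and (a) follows.

For (b), each vertex $l$ of a cluster $K$ has $x(N(l)\setminus K)=o(\lambda x_K)$. So two clusters that meet differ in $o(\lambda)$ vertices. Choose a maximal disjoint family among the clusters $K(k)$. Every vertex covers one member of this family. It misses $\Omega(\lambda)$ vertices of each other member, since otherwise it would cover two along a subsequence. Group the vertices by the member they cover.

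Let $k,l$ cover $K$, and put $\sigma=x_k/x_K$ and $\sigma'=x_l/x_K$. Both lie in $[1-o(1),2+o(1)]$ by (8) and (a). Spreading a unit flow over their common neighbors in $K$ gives
$$\lambda(\pi_k+\pi_l)R(k,l)\le(\sigma^2+\sigma'^2)(1/\sigma+1/\sigma')+o(1)\le8+o(1).$$
By Lemma 3(c), $k$ and $l$ are adjacent. So the group $B$ is a clique containing $K$. It follows that $|B\setminus K|=o(\lambda)$ and $\xi_B=(1+o(1))x_K$, which gives the stated estimates. There are at least two groups because $G$ is not complete. ∎

For a part $B$ put $\kappa_B=\lambda+1-|B|>0$, and let $\kappa_{\max}$ be the largest of these numbers. **The numbers $\kappa_B$ differ by integers.** For $k\in B$ and $m\notin B$ put
$$d_k=x_k-\xi_B=\frac{x(N(k)\setminus B)}{\lambda+1}\ge0,\qquad\varphi_B(m)=\frac{\deg_B(m)}{\lambda+1}.$$
Then
$$\kappa_B\xi_B=\sum_{k\in B}d_k=\sum_{m\notin B}\varphi_B(m)x_m,\qquad 0\le\pi(B)-(\lambda+1)\xi_B^2=\sum_{k\in B}x_kd_k=O(\kappa_B/\lambda).\tag{9}$$

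**Lemma 9.** *Let $v$ lie in the part $B$, and put $F=N(v)\setminus B$. Then $\kappa_{\max}=O(1)$, and:*

*(a) $\theta_vx_v\ge\Bigl(1-O\bigl(\tfrac{1+b^v(F)}{\lambda}\bigr)\Bigr)\Bigl(\kappa_B\xi_B-\sum_{m\in F}\varphi_B(m)d_m\Bigr)$;*

*(b) $\kappa_B\le(1+\min(1,\kappa_{\max})+o(1))(1+\theta_v)\theta_v$;*

*(c) $p_v\le\pi(B)+O(\theta_v/\lambda)$.*

## 6 Large Networks Are Never Stuck

We prove Theorem 1 by reaching a contradiction in two cases. Put $\kappa=\min_B\kappa_B$.

### 6.1 Parts of Different Sizes

Call a part $B$ *small* if $\kappa_B\ge\kappa+1$, and suppose that small parts exist. Let $j$ minimize $x_j$ over their union. Let $C$ be its part, $F=N(j)\setminus C$ and $t=\kappa_C-1\ge\kappa$.

**Step 1: a lower bound on $\theta_j$.** We have $x(F)=(\lambda+1)x_j-x(C)\le\kappa_Cx_j$, so $b^j(F)=O(1)$ by (4). Every small part $B$ has $\xi_B\ge(1-O(1/\lambda))x_j$. We claim that
$$\sum_{m\in F}d_m\le(t+O(1/\lambda))\,x_j.\tag{10}$$
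If $F$ meets a small part $B$, the sum is at most $x(F)-\xi_B$, which suffices. Otherwise (9) gives $d_m\le\kappa x_m/(1+\kappa)$ on $F$. The sum is then at most $\kappa\kappa_Cx_j/(1+\kappa)\le tx_j$.

For $m\in F$ we have $\varphi_C(m)\le d_m/x_j\le t+O(1/\lambda)$. By Proposition 1, also $\varphi_C(m)\le1-\alpha$ for a constant $\alpha>0$. Lemma 9(a) yields
$$\theta_j\ge1+t-t\min(t,1-\alpha)-O(1/\lambda).$$
Since $\theta_j\le1+o(1)$, we get $t=o(1)$. As $t-\kappa$ is a nonnegative integer, $t=\kappa$. Hence
$$\theta_j\ge1+\kappa-\kappa^2-O(1/\lambda).\tag{11}$$

**Step 2: one part holds almost all of $\pi$.** By (11) and Lemma 5(c), $\mu\le1+o(1)$. Let $v$ be the vertex of Lemma 6 and $D$ its part. Proposition 1(a) gives $\omega=o(1)$. By (7) and Lemma 9(b), $\kappa_D\le(1+o(1))\omega$. In particular $\kappa_D=\kappa$ and $D\ne C$.

Let $\psi(k)=\xi_D/((1+\kappa)x_k)$ on $D\setminus\{v\}$, and $\psi=0$ elsewhere. Then
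$$\mathbb E\psi=\frac{\xi_D(x(D)-x_v)}{1+\kappa},\qquad\mathcal E(\psi)=\frac{(|D|-1)\xi_D^2}{1+\kappa}.$$
Lemma 6, (9) and Lemma 9(c) give $\mu(1-\omega)\ge1/(1+\kappa)-O(1/\lambda)$. Together with (11),
$$\mu\theta_j\ge(1+\omega)(1-\kappa^2)-O(1/\lambda)\ge1+\omega/2-O(1/\lambda).$$

Let $i$ be a nearest non-neighbor of $j$. For this pair, Lemmas 1 and 4 give
$$\theta_j(\mu+Z/\delta)\le\theta_jW/\delta\le1+O(1/\lambda).$$
Therefore
$$\omega=O(1/\lambda),\qquad\kappa=O(1/\lambda),\qquad Z/\delta=O(1/\lambda).\tag{12}$$
By Lemma 9(c), $\pi(D)=1-O(1/\lambda)$. So the entries of $x$ are $(1+o(1))\lambda^{-1/2}$ on $D$ and $O(1/\lambda)$ elsewhere.

**Step 3: $Z$ is too large.** For this pair $Y/\delta=O(1)$, so Lemma 2(a) forces the refusing endpoint into $D$. Thus $i\in D$, and $i$ refuses $j$. The maximum principle on the cliques $D\setminus\{i\}$ and $C\setminus\{j\}$ gives, respectively,
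$$x_lf(l)\ge\frac{x_i}{1+\kappa+\delta},\qquad x_lg(l)\ge\frac{x_j}{1+\kappa_C+\delta}\ge\frac{x_j}3.$$
The first bound implies $P-Q=1-o(1)$. The second, with $x(F)=O(x_j)$, implies
$$\delta(Q+\gamma)=\delta\pi_j+x_j\sum_{l\in N(j)}x_l(1-g(l))\le O(\pi_j)+3\,\mathbb E[g(1-g)].\tag{13}$$

Let $m$ be a common neighbor of $i$ and $j$. If $m\in F$, then $x_m=O(x_j)$, so $m\notin D$ and $d_m\ge x_i/(\lambda+1)$. But $d_m=O(x_j/\lambda)$ by (10) and (12), while $x_j=o(x_i)$. Hence $m\in C$, and
$$R(i,j)\le R(i,m)+R(m,j)\le\frac1{x_ix_j}+O\Bigl(\frac1{\lambda\pi_j}\Bigr)=o(1/\pi_j).$$
Since $\delta(Q+\gamma)\ge\mathcal E(g)\ge1/R(i,j)$, the term $O(\pi_j)$ in (13) is negligible. By Lemma 1,
$$\frac Z\delta\ge\frac{(z-1)^2(Q+\gamma)}4=\frac{(P-Q)(z-1)}{4(z+1)}.$$
The equality in (13) also gives $\delta(Q+\gamma)\le(\lambda+1)\pi_j$. As $\delta\ge2x_ix_j$,
$$z^2-1=\frac{P-Q}{Q+\gamma}\ge\frac{(2-o(1))\,x_i}{(\lambda+1)x_j}=\Omega(\lambda^{-1/2}).$$
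So $Z/\delta=\Omega(\lambda^{-1/2})$, contradicting (12).

### 6.2 Parts of Equal Size

Now $\kappa_B=\kappa$ for all $B$. Let $e(B,D)$ count the edges between two parts. By (9), and because $\xi_B\le x_m\le(1+\kappa)\xi_B$ on $B$,
$$\kappa\xi_B\ge\frac{e(B,D)}{\lambda+1}\,\xi_D,\qquad\kappa\xi_D\le(1+\kappa)\sum_{B\ne D}\frac{e(B,D)}{\lambda+1}\,\xi_B.$$
Applying the first inequality in both directions to two adjacent parts gives $\kappa\ge1/(\lambda+1)$. Combining the two inequalities gives $\xi_D^2\le(1+\kappa)\sum_{B\ne D}\xi_B^2$. By (9), every part therefore satisfies
$$\pi(D)\le\frac{1+\kappa}{2+\kappa}+O(\kappa/\lambda)\le\frac12+\frac\kappa4+O(\kappa/\lambda).\tag{14}$$

Choose an ordered pair of distinct non-adjacent vertices with the smallest hitting time $H^*$. Let $v$ be its refusing endpoint and $D$ the part of $v$. We drop the subscript $v$ from $\chi,\theta,p,p',q,\rho$.

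Lemma 4, applied to this pair, gives $X\le\delta(1+\delta)H^*$. Applied to $v$, it gives $H^*\le q\rho$. By (6), Lemma 2(b) applies with $\ell=q\rho$:
$$2\mathbb E\chi-1\le\delta\,\mathbb E\chi\,\frac{2+\tau}{(1+\tau)^2},\qquad\tau=\delta(1+\delta)q\rho.\tag{15}$$
The right side is $O(1/\lambda)$, so $v$ is dominant and $\theta\le1/8+o(1)$. Lemma 9(b) gives $\kappa\le9/32+o(1)$. Applying it again gives $\kappa\le3\theta/2$.

We have $p'^2/q\ge1/2-o(1)$. Lemma 9(c) and (14) then give
$$2\mathbb E\chi-1=1-2p+2\theta p'^2/q\ge\theta-\kappa/2-o(\theta).\tag{16}$$
Comparing with (15), we get $\theta=O(1/\lambda)$. Lemma 9(b) now improves to $\kappa\le(1+o(1))\theta$.

It also follows that $p$, $\mathbb E\chi$, $\pi(D)$ and $(\lambda+1)\pi_v$ all tend to $1/2$. Hence $q\rho=(1+o(1))/\theta$ and $\delta=(1+o(1))\tau\theta$. Dividing (15) and (16) by $\theta/2$ yields
$$1-o(1)\le\frac{\tau(2+\tau)}{(1+\tau)^2}=1-\frac1{(1+\tau)^2}.$$
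So $\tau\to\infty$. But $\delta=O(1/\lambda)$ and $\theta\ge2\kappa/3=\Omega(1/\lambda)$, so $\tau=O(1)$. This contradiction proves Theorem 1. ∎

## 7 APSN for Eigenvector Centrality Games

*Proof of Theorem 2.* In $K_n-ij$ the entries at $i$ and $j$ are strictly the smallest, hence below $n^{-1/2}$. An increasing or componentwise agent also loses by such a deletion. So $K_n$ is an APSN in both settings. By Theorem 1, every other connected network on $n\ge n_0$ vertices has an improving addition. This proves (b). For (a), it remains to reach a connected network by improving moves.

We need a fact about pendant vertices. In a connected graph with at least one edge, let $c_m$ count the walks from $i$ that first return to $i$ at step $m$. The mean return time formula for the discrete-time walk gives
$$\frac1{x_i^2}=2+\sum_{m\ge3}(m-2)\,c_m\lambda^{-m}.$$
Attaching a pendant vertex to $i$ raises $\lambda$ and leaves $c_m$ unchanged for $m\ge3$. So $x_i$ does not decrease. It increases strictly unless the graph is a star centered at $i$.

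Edges in non-leading components can be deleted by improving moves, since their endpoints have score zero. In the empty graph any addition is improving. If there is just one edge, two isolated vertices gain by linking. If there is a single nontrivial component with at least three vertices, it absorbs the isolated vertices one by one, by the fact above.

Suppose finally that there are several nontrivial components, all leading. Each score in them is strictly smaller than the entry of the component's own unit eigenvector. In each case below, an improving addition creates a unique leading component with at least three vertices. The previous paragraph then applies.

- If there is an isolated vertex, attach it to a leading component.
- If a non-complete component has at least $n_0$ vertices, apply Theorem 1 to it.
- Otherwise, if some component has at least $n_0$ vertices, it is a clique $K_m$. All components then have at least $\lambda+1=m$ vertices, so all equal $K_m$. Join two of them. The endpoints get the strictly largest entries, which exceed $(2m)^{-1/2}\ge n^{-1/2}$.
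- Otherwise there are more than $n/n_0$ components, so two of them have entries $O(n^{-1/2})$. Join these two. The new component has fewer than $2n_0$ vertices, so its entries exceed a positive constant. For large $n$ both endpoints gain. ∎

## 8 Related Literature

The model, the notion of APSN and the conjecture are due to Istrate and Bonchiş (2020). Pairwise stability goes back to Jackson and Wolinsky (1996).

The closest results concern a single added edge. Boldi, Furia and Vigna (2023) show that an endpoint can lose eigenvector centrality. Boldi, D'Ascenzo, Furia and Vigna (2026) show that in a connected graph, under any monotone normalization, some endpoint gains. They study the ratio of the new eigenvector to the old one by splitting walks at the two endpoints. The proof of Lemma 1 starts from this idea, and its conclusion $z>1$ is essentially their result.

Hopcroft and Sheldon (2008) analyze directed PageRank games through hitting probabilities. For undirected PageRank, Avis, Iwama and Paku (2014) obtain mutually profitable links under a symmetry assumption. Tatko and Griffin (2012) give stability conditions for stars and complete graphs under a normalized Katz score. Other protocols give other architectures: nested split graphs in König, Tessone and Zenou (2014), and core-periphery networks under unilateral linking in Arieli et al. (2026).

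## 9 Conclusions and Possible Extensions

With Euclidean normalization and many agents, eigenvector centrality has the same stable network as an increasing centrality, although individual links can be harmful. Several questions remain.

**Small networks.** Our proof gives no value for $n_0$. We do not know whether any stuck graph exists, or whether Theorem 2(a) holds for every $n\ge4$.

**Other normalizations.** By Observation 1, the $\ell_1$ game has further stable networks. Their classification is open, as is the case of general $\ell_p$ norms.

**Dynamics.** In the setting of Theorem 2(a), uniformly random improving moves reach $K_n$ almost surely. We do not know whether the expected time is polynomial in $n$.

## Appendix: Deferred Proofs

### Proof of Lemma 1

Put $r(k)=x_iy_k/(y_ix_k)$. Refusal means $\mathbb Er^2\ge1$. Since $(\lambda+\delta-A)y=y_j\mathbf 1_i+y_i\mathbf 1_j$, we have $r=f+zg$ and
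$$P+\gamma-z\gamma=\langle r,f\rangle=zx_ix_j/\delta,\qquad z(Q+\gamma)-\gamma=\langle r,g\rangle=x_ix_j/\delta.$$
These equations give $P+\gamma=z^2(Q+\gamma)$ and $P+zQ=(1+z)x_ix_j/\delta$.

If $z\le1$, then $r\le1-\varepsilon$ and $\mathbb Er^2<1$. So $z>1$. From $r=1-\varepsilon+(z-1)g$ we get
$$r^2\le(1-\varepsilon)^2+(z^2-1)g-(z-1)^2g(1-g).$$
Taking means and using (2) gives $(z^2-1)Q\ge s+s'+Z$. Equivalently,
$$X(P-Q)\ge(1+X)(s+s'+Z).$$
Hence $X\ge s$ and $P-Q>s$. Since $P+Q+s=1$, we get $P>1/2$, which gives the bound on $\delta$. Finally,
$$W=QX+X(P-Q)-s\ge QX+Xs+s'+Z\ge Y+Z,$$
$$X=X(P-Q)+2QX+sX\ge s+s'+2sX+2QX\ge2Y.\qquad∎$$

### Proof of Lemma 2

We have
$$\mathbb E\chi=\langle f+g+\varepsilon,\chi\rangle=Q\chi(j)+\mathbb E[\varepsilon\chi]+\mathcal E(\varepsilon,\chi)/\delta.$$
By (3), $\mathcal E(t\chi-\varepsilon)/\delta\ge\gamma t^2\chi(j)^2$. So for $t>0$,
$$2t\bigl(\mathbb E\chi-Q\chi(j)-Ms\bigr)\le s'+t^2\bigl(\mathcal E(\chi)/\delta-\gamma\chi(j)^2\bigr).\tag{17}$$

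(a) Take $t=\delta$. Use $2\delta Q\chi(j)-\delta^2\gamma\chi(j)^2\le QX$ and $2\delta Ms\le s^2+\delta^2M^2$. For the special case, take $\chi=M(1-\mathbf 1_i)$ and optimize $M$.

(b) Put $m=\mathbb E\chi-Q$, $\zeta=\delta\,\mathbb E\chi$ and $t=\tau/(1+\tau)$. The hypotheses give $\mathcal E(\chi)/\delta-\gamma\le(m+\zeta)/\tau$. By (17),
$$(1+\tau)s'\ge2\tau(m-s)-t(m+\zeta).$$
The function $\chi'=\chi-g$ vanishes at $i$ and $j$. So $\langle\varepsilon,\chi'\rangle=m$, and
$$\langle\chi',\chi'\rangle=\langle\chi,\chi\rangle-Q-\gamma\le m+(m+\zeta)/\tau.$$
Expanding $\langle\varepsilon-t\chi',\varepsilon-t\chi'\rangle\ge0$ gives $s\ge tm-t^2\zeta/\tau$. By Lemma 1 and $X\le\tau$,
$$\tau(1-2Q)\ge(1+2\tau)s+(1+\tau)s'\ge s+2\tau m-t(m+\zeta)\ge2\tau m-t\zeta-t^2\zeta/\tau.$$
Divide by $\tau$ and rearrange. ∎

### Proof of Lemma 3

The indicator $\chi$ of $V\setminus\{i,j\}$ has $\mathcal E(\chi)=\Lambda$ and $\mathbb E\chi=s+\mathcal E(\varepsilon,\chi)/\delta$. By Cauchy–Schwarz,
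$$\tfrac12>s\ge s'\ge\delta(1-\pi_i-\pi_j-s)^2/\Lambda.\tag{18}$$

(a) It follows that $W\ge s'\ge\delta/(8\Lambda)$. It also follows that $\delta\le4\Lambda$.

(b) Let $u_k>0$ solve $(\delta+L)u_k=\delta\mathbf 1_k/\pi_k$. Then $\mathbb Eu_k=1$ and $u_k(l)=u_l(k)$. The maximum of $u_k$ is at $k$, so $u_k(k)\ge1$. Substituting $u_i=u_i(i)f+u_i(j)g$ into $\langle u_i,g\rangle=0$ and $\mathbb Eu_i=1$ gives
$$u_i(j)=u_j(i)=1/(1+W).\tag{19}$$
Let $T_v$ be the hitting time of $v$, and let $\psi(k)$ be the expectation of $e^{-\delta T_v}$ from $k$. The strong Markov property gives
$$u_i(j)\ge\psi(j)u_i(v)=\psi(j)u_v(i)\ge\psi(j)\psi(i)\ge1-\delta\bigl(H(i,v)+H(j,v)\bigr).$$
If (b) failed, then $\delta\le4\Lambda$ and (19) would give $W\le\delta/(46\Lambda)$, contrary to (a).

(c) Write $R=R(i,j)$. We may assume $\Lambda R\le16$, so $x_ix_jR\le8/\lambda$. Since $Q+\gamma\ge\mathcal E(g)/\delta\ge1/(\delta R)$, Lemma 1 gives
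$$z^2-1\le\delta R(P-Q)\le\delta R\le2x_ix_jR(1+z).$$
Hence $z=1+o(1)$ and $\delta R=o(1)$. Also $s+s'\le\delta R\,Q(P-Q)\le\delta R/8$, so $s=o(1)$. Now (18) gives $(2-o(1))\delta/\Lambda\le\delta R/8$. ∎

### Proof of Lemma 4

Put $h=H(\cdot,j)$, and let $w,a$ belong to $j$. A walk starting farther than distance two from $j$ must pass through distance two. So $k$ is at distance two. Stopping the walk on $U_j\cup\{j\}$ shows that $h\ge h(k)(1-w)$.

By (1),
$$q_j=\mathcal E(h,1-w)=\sum_{m\in U_j}h(m)\,\pi_mL(1-w)(m).$$
The coefficients of $h(m)$ are nonnegative and sum to $1/\rho_j$. So $h(k)\le q_j\rho_j$.

Let $\phi$ be whichever of $f,g$ equals $1$ at $k$. Computing $\langle\phi,h\rangle$ by (2) and by (1) gives
$$h(k)(\mathbb E\phi+\gamma)=\mathbb E[\phi h]+\mathbb E\phi/\delta.$$
So $\mathbb E\phi/\delta\le h(k)(\gamma+\mathbb E[\phi w])$. By (3) and $a\le1$, we have $\mathbb E[\phi w]\le\delta\gamma$. Since $Q\le\mathbb E\phi$, the bound on $X$ follows.

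Let $u=u_k$, as in the proof of Lemma 3. Identity (19) holds for every refused pair. By (1),
$$1-u(j)=\mathbb E[u\,Lh]=\mathbb E[h\,Lu]=\delta\bigl(h(k)-\mathbb E[uh]\bigr)\le\delta h(k)\,\mathbb E[uw].$$
Since $a\le\beta_j$ and $(\delta+L)u(j)=0$,
$$\mathbb E[uw]\le\pi_ju(j)+\beta_jx_j\sum_{l\in N(j)}x_lu(l)=\pi_ju(j)\bigl(1+\beta_j(\lambda+\delta)\bigr).$$
Divide by $u(j)$, and use (19), $h(k)\le\rho_j$ and $\delta\le1$. ∎

### Proof of Lemma 5

(a) Suppose $\lambda$ is bounded along a subsequence. Then degrees are bounded. By averaging, the ball of radius two around some vertex $j$ has $\pi$-mass $o(1)$. A path of length two into $U_j$ shows that $\rho_j\pi_j\le\lambda+\lambda^3$. For $j$ and a nearest non-neighbor, Lemma 4 gives $W/\delta=O(1)$, while Lemma 3(a) gives $W/\delta\to\infty$. Hence $\lambda\to\infty$.

Consider the neighbors $k$ of $v$ with $x_k\le\eta x_v$. Those with $H(k,v)\le1/(200\lambda\eta^2\pi_v)$ form a clique by Lemma 3(b), so their entries sum to at most $(\lambda+1)\eta x_v$. By (1), the entries of the others sum to at most $200\eta^2\lambda x_v$. The total is at most $52\eta\lambda x_v$.

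(b), (c) With $\eta=1/104$, part (a) gives $1\ge\pi(N(v))\ge\eta\lambda\pi_v/2$. So $\pi_v=O(1/\lambda)$.

If $i$ refuses $j$, Lemma 1 gives $z^2\le1/Q$, and so
$$\delta\le2x_ix_j(1+Q^{-1/2}).\tag{20}$$
As $Q\ge\pi_j$, we get $\delta\le4x_i=o(1)$. Lemma 2(a) then gives $\mu=\Omega(1)$. Part (c), apart from the size of $\delta$, follows from Lemma 4 and $Y\le\min(W,X/2)$. (If $U_v=\emptyset$, then $\theta_v=0$.) In particular $\beta_v=\Omega(1)$ for all $v$.

It remains to bound $\delta$. Let $a$ belong to $j$. Since $(\lambda+\delta-A_{N(j)})a\le(1+\delta)\mathbf 1$, the maximum principle gives $x_kg(k)\ge x_ja_k/(1+\delta)$ on $N(j)$. We have $\sum_ka_k=\Omega(\lambda)$ and $a_k\le x_k/x_j$. Part (a), with a small constant $\eta$, then gives $\sum_kx_ka_k=\Omega(\lambda x_j)$. So $Q=\Omega(\lambda\pi_j)$, and (20) gives $\delta=O(1/\lambda)$. ∎

### Proof of Lemma 6

Put $\ell=\min(2\mu,q_v\rho_v)=2\mu-O(1/\lambda)$. Lemma 2(a) for $\ell\chi_v$, together with (6), gives $\mu\ge\ell\,\mathbb E\chi_v-O(1/\lambda)$. So $v$ is dominant.

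Now apply Lemma 2(a) to $\ell(1-w)+\psi$. We have $\mathcal E(w,\psi)=0$ and $2\ell q_v-\ell^2/\rho_v\ge\ell q_v$. Hence
$$\mu\ge2\mu q_v+2\mathbb E\psi-\mathcal E(\psi)-O(1/\lambda).\qquad∎$$

### Proof of Lemma 7

Put $N=N[v]$ and $b=b^v$. By (5), $\sum_kb_k\,x(N(k)\setminus N)=O(\lambda x_v)$. Combine this with (4) and Lemma 5(a). Outside a set of $b$-mass $o(\lambda)$, every $k\in N$ has
$$x_k\ge\lambda^{-1/4}x_v,\qquad x(N(k)\setminus N)\le\lambda^{1/4}x_v.$$
For such $k$, (4) gives $b^k(V\setminus N)=O(\lambda^{1/2})$, and hence $\deg_N(k)\ge\lambda-o(\lambda)$. But (4) also gives $\sum_kb_k\deg_N(k)\le\lambda\,b(V)$. After discarding a further $b$-mass $o(\lambda)$, we therefore have $\deg_N(k)=(1+o(1))\lambda$.

For each given cluster $K'$, the eigenvalue equation yields
$$\sum_{k\notin K'}x_k\deg_{K'}(k)=o(\lambda^2x_{K'}).$$
A vertex with at least $\lambda/2$ neighbors in $K'$ has entry at least $x_{K'}/3$. So only $o(\lambda)$ such vertices lie outside $K'$.

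We can thus choose a remaining vertex $k$ with fewer than $\lambda/2$ neighbors in each given cluster. By (4) and Lemma 5(a), we can also require $x_k\ge\eta x_v$ for a constant $\eta=\eta(\alpha)>0$.

The set $N\cap N[k]$ has $(1+o(1))\lambda$ vertices and carries $b^k$-mass $\lambda-o(\lambda)$. So $b^k=1-o(1)$ uniformly on a subset $S$ of size $(1+o(1))\lambda$, which we may take to avoid $v$. The last equation of (4) gives $\deg_S(l)\ge\lambda-o(\lambda)$ for all $l\in S$. Consequently both
$$\sum_{l\in S}x(N(l)\setminus S)=\sum_{l\in S}(\lambda-\deg_S(l))x_l\quad\text{and}\quad\sum_{l\in S}x(S\setminus N(l))=\sum_{l\in S}(|S|-\deg_S(l))x_l$$
are $o(\lambda)\,x(S)$. By Markov's inequality, $\lambda x_l=(1+o(1))x(S)$ uniformly on a set $K\subseteq S$ with $|S\setminus K|=o(\lambda)$.

Any $l,l'\in K$ have $(1-o(1))\lambda$ common neighbors in $K$. So $\lambda(\pi_l+\pi_{l'})R(l,l')\le4+o(1)$, and they are adjacent by Lemma 3(c). Thus $K$ is a cluster, and $x_K\ge(1-o(1))\beta_k\eta x_v$ by (4).

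Clusters that meet differ in $o(\lambda)$ vertices. Since $k$ covers $K$, the choice of $k$ makes $K$ disjoint from the given clusters. ∎

### Proof of Lemma 8

Let $v$ cover both clusters. Then $x_v\ge(1-o(1))(x_K+x_{K'})$. Pick $l\in K'\cap N(v)$. Since $x(N(l)\setminus K')=o(\lambda x_{K'})$, the vertex $l$ has $o(\lambda)$ neighbors in $K$. Pick a non-neighbor $k\in K\setminus\{v\}$.

Send a unit flow from $k$ evenly through $K$ to $v$, and then evenly through $K'$ to $l$. With $\sigma=x_{K'}/x_K$, this gives
$$\lambda(\pi_k+\pi_l)R(k,l)\le(1+o(1))(1+\sigma^2)(1+\sigma^{-1}+\sigma^{-2}).$$
For $1/3\le\sigma\le1$ the right side is at most $130/9+o(1)<15$. This contradicts Lemma 3(c), so $\sigma<1/3$.

By (4), $b^l$ has mass $\lambda-o(\lambda)$ on $K'$. As $v$ covers $K'$, (4) gives $b^l_v=1-o(1)$. Now (5), applied to $l$, yields
$$\theta_l(\lambda+1)x_l\ge b^l_v\,x(K\cap N(v)\cap U_l)=(1-o(1))\lambda x_K.$$
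So $\theta_l\ge3-o(1)$. ∎

### Proof of Lemma 9

Put $b=b^v$. By (4), every $k\in B$ has
$$b_k\ge b_*:=1-\frac{b(F)}{\lambda+1}=1-o(1).$$
Let $C$ be another part. For $m\in C\setminus F$ we have $(Ab)_m\ge b_*\deg_B(m)+b(C)$. Summing the last equation of (4) over $C\cap F$ gives
$$(|C\setminus F|+\kappa_C)\,b(C)\ge b_*\sum_{m\in C\cap F}\deg_B(m).$$
Insert both bounds into (5). Using $x_m\ge\xi_C$ on $C$ and $|C\setminus F|=\Omega(\lambda)$, we obtain
$$\theta_vx_v\ge b_*\bigl(1-O(\kappa_{\max}/\lambda)\bigr)\Bigl(\sum_{m\in U_v}\varphi_B(m)x_m+\sum_{m\in F}\varphi_B(m)(x_m-d_m)\Bigr).\tag{21}$$

By Proposition 1 and (9), every vertex $m$ satisfies
$$x_m\le(1+\min(1,\kappa_{\max})+o(1))(x_m-d_m).$$
Also $x_v\le(1+\theta_v+o(1))\xi_B$ and $\kappa_{\max}=o(\lambda)$. So (21) and (9) give (b). This holds for every part, so $\kappa_{\max}\le4+o(1)$. With this bound, (21) and (9) give (a).

For (c), equation (5) gives
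$$\sum_{C\ne B}\xi_C\,|C\setminus F|\,b(C)\le\theta_v(\lambda+1)x_v.$$
Hence
$$\sum_{m\in F}\pi_mw(m)\le3x_v\sum_{C\ne B}\xi_C\,b(C)=O(\theta_v\pi_v)=O(\theta_v/\lambda).$$
The rest of $p_v=\mathbb Ew$ comes from $B$ and is at most $\pi(B)$. ∎
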